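# Near-Linear Time Algorithms for Clustering Problems in High Dimensional Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Grouping points by proximity is a basic step in the analysis of large data sets, and in high dimension most of its cost lies in discovering which points are close. Borodin, Ostrovsky and Rabani gave randomized $\tilde O(d^2n^{2-\gamma})$ time algorithms for three clusterings of $n$ points in $d$ dimensional Euclidean space: agglomerative clustering, sparse partitions, and clustering by minimum spanning trees.

We show that sparse partitions, with the same $O(r\log n)$ Euclidean diameter and the same $O(\log n)$ classes, can be computed by a randomized algorithm in $\tilde O(nd)$ time. This is optimal up to logarithmic factors. More generally, for $1\le t\le\log n$ we obtain diameter $O(rt)$ and $O(n^{1/t}\log n)$ classes in time $\tilde O(nd+n^{1+1/t})$.

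For the other two problems we obtain any approximation factor $c\ge6$ in time $\tilde O(nd+n^{1+O(1/c^2)})$. This is near-linear for $c=\Theta(\sqrt{\log n/\log\log n})$, but it does not improve the known exponents for constant $c$.

All of these results follow from a polynomial time procedure that randomly rounds points of $\mathbb R^m$ to adjacent integer points, and separates $x$ from $y$ with probability $O(\|x-y\|_2)$.

## 1 Introduction

Documents, images and biological sequences are routinely represented as vectors with many coordinates, and then clustered by distance. Several standard clustering rules refer to the graph that joins two points when their distance is below a threshold. This graph may have quadratically many edges, while the input consists of only $nd$ numbers. Borodin, Ostrovsky and Rabani [8] showed how to avoid building it for three such rules.

The first rule, *agglomerative clustering*, asks for the connected components of the graph with threshold $\Delta$. In a $c$-approximation, pairs at distance between $\Delta$ and $c\Delta$ may be joined or not.

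The second rule is given by the *sparse partitions* of Awerbuch and Peleg [6], which are used for routing and for divide-and-conquer algorithms. The clusters have diameter $O(r\log n)$, and the $r$-neighborhood of every point must lie within a single cluster. The clusters fall into $O(\log n)$ classes, and clusters of one class are more than $r$ apart.

The third rule cuts the long edges of a *minimum spanning tree* (MST). Here the approximation refers to the total length of the tree.

For each rule, [8] gives a $(1+\epsilon)$-approximation in time $\tilde O(d^2n^{2-\gamma})$ with $\gamma=\Theta(\epsilon^2)$. For sparse partitions the approximation is absorbed in the diameter bound.

We ask what can be done in roughly the time it takes to read the input. Our main result is that sparse partitions can be computed in that time, with the parameters above. This replaces the bound of [8, Theorem 11] by $\tilde O(nd)$. It is the case $t=\log n$ of Theorem 12, which gives

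$$\text{diameter } O(rt),\qquad O(n^{1/t}\log n)\text{ classes},\qquad\text{time }\tilde O(nd+n^{1+1/t})$$

for every $1\le t\le\log n$. The exponent $1/t$ in the number of classes is optimal up to a factor $O(\log 2t)$ (Lemma 13). As in the definition of [8, Section 4], diameter means Euclidean diameter. Our clusters need not be connected in the threshold graph.

For agglomerative clustering and MST we give $c$-approximations, $c\ge6$, in time $\tilde O(nd+n^{1+O(1/c^2)})$ (Theorem 7 and Lemma 14). The bound has no $n^{o(1)}$ factor, so it remains useful when $c$ grows with $n$. We claim no improvement for these two problems when $c$ is constant, and in particular none for $c=1+\epsilon$. All our algorithms are randomized.

Much has been done since [8]. For agglomerative clustering and MST, the reductions of [16] and the hashing schemes of Andoni and Indyk [3] and Andoni and Razenshteyn [4] give the exponents $1+1/c^2+o(1)$ and $1+1/(2c^2-1)+o(1)$. For small $\epsilon$, Alman, Chan and Williams [1, 2] raised $\gamma$ to $\tilde\Omega(\epsilon^{1/3})$. The $o(1)$ terms keep the bounds of [3, 4] from becoming near-linear. The simpler hash functions of [13] do give near-linear time, with $c=O(\log n/\log\log n)$.

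For sparse partitions, the best earlier approach that we know builds a spanner of stretch $O(c)$ by hashing [17], and then runs a graph algorithm [5, 24]. It gives diameter $O(crt)$ and $\tilde O(n^{1/t})$ classes, with time exponent $1+1/c^2+1/t+o(1)$. So diameter $O(r\log n)$ costs $n^{1+\Omega(1)}$ time, and a time exponent of $1+O(1/t)$ costs diameter $O(rt^{3/2})$. Shifted grids run in near-linear time, with diameter $O(r\log^{3/2}n)$. A similar gap appears in geometric hashing, between the constructions that are known to exist and those that can be evaluated in polynomial time [12].

The closest recent work is by Krauthgamer, Petruschka and Petruschka [22], who study fast metric decompositions. In Euclidean space they obtain separating decompositions (defined in Section 6) of quality $O(\sqrt{\rho^{-1}\log n\log\log n})$ in time $\tilde O(n^{1+\rho}+d^2n)$. They also announce quality $\tilde O(\sqrt{\log n})$ in near-linear time. Lemma 15 gives quality $O(\sqrt{\log n})$ in near-linear time, matching the bound of Charikar et al. [10].

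Our main tool concerns rounding. A randomly shifted grid separates two nearby points with probability proportional to their $L_1$ distance. Kindler, O'Donnell, Rao and Wigderson [20], building on Raz [26], found a random rounding to the integer lattice for which the $L_2$ distance takes its place. Their method, like the ball partitions of [3, 10], takes time exponential in the dimension. Theorem 2 achieves the same guarantee, up to a constant, in polynomial time. We know of no earlier polynomial time construction.

Several ingredients are borrowed.

- Combining product distributions, Hellinger distance and correlated sampling [9, 18, 21] is the approach of [7, 20, 26].
- Merging and pruning lists along a binary tree is familiar from Wagner's algorithm [27] and from divide-and-conquer particle methods [23].
- Turning stability under Gaussian noise into stability on a whole ball is the idea of randomized smoothing, see [11].

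The new step is a pruning rule that loses almost nothing in Hellinger distance, and can therefore be applied at every level of the tree.

## 2 Preliminaries

The input is a set $P\subseteq\mathbb R^d$ of $n\ge2$ points. We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for the closed ball, and $\log$ for the base 2 logarithm. In our running times, $\tilde O$ hides only a fixed power of $\log n$. Running times are expected values, and "with high probability" means with probability $1-O(1/n)$.

We charge unit cost for arithmetic on reals, floors, elementary functions, and uniform or Gaussian samples. A dictionary operation takes expected time linear in the number of entries of its key.

We use the Johnson–Lindenstrauss lemma [19] in its standard Gaussian form.

**Lemma 1.** There is an absolute constant $C\ge1$ with the following property. Let $k=\lceil C\log n\rceil$, let $G$ be a $k\times d$ matrix of independent $N(0,1/k)$ entries, and put $\bar x=\frac34Gx$. With probability at least $1-n^{-2}$, all $x,y\in P$ satisfy

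$$\tfrac12\|x-y\|\le\|\bar x-\bar y\|\le\|x-y\|.\tag{1}$$

Computing all the points $\bar x$ takes $O(nd\log n)$ time.

A *rounding table* is a data structure with two operations.

- CONSTRUCT($m$) creates a table, which implicitly defines a random map $R:\mathbb R^m\to\mathbb Z^m$.
- ROUND($x$) returns $R(x)$.

**Theorem 2.** For every $m\ge1$ there is a rounding table such that, for all fixed $x,y\in\mathbb R^m$:

1. $\|R(x)-x\|_\infty<1$;
2. $\Pr[R(x)\ne R(y)]\le16\|x-y\|$;
3. CONSTRUCT takes constant time, and ROUND($x$) takes $m^{3+o(1)}$ expected time.

In our applications, the points being rounded are independent of the table's random choices. We make no attempt to optimize constants or logarithmic factors.

## 3 Rounding in Polynomial Time

This section proves Theorem 2. We represent each coordinate of $x$ by a distribution on its neighboring integers. Squared Hellinger distances are subadditive under products, so the product distributions of $x$ and $y$ are at Hellinger distance $O(\|x-y\|)$. However, they have exponentially large support. We therefore form the product along a binary tree, and discard most of the support at random after each multiplication.

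**Notation.** By appending zero coordinates, assume that $m=2^h$ with $h\ge1$. Put

$$L=7\sqrt h,\qquad N=\lceil me^L\rceil,\qquad\theta=1/N.$$

Then $\theta e^L\le1$ and $\theta m\le e^{-7}$.

Let $w(\xi)=\sqrt{2/L}\,\sin(\pi\xi/L)$ for $0\le\xi\le L$, and $w(\xi)=0$ elsewhere. This function is absolutely continuous, and

$$\int w^2=1,\qquad\int(w')^2=\pi^2/L^2.$$

For $0<q\le\theta^2$ and $0<u\le1$ define

$$F(q,u)=\frac qu\;w\!\left(\ln\frac{\theta u}{q}\right)^2,$$

and let $F(0,u)=0$. To *prune* a weight $q$ is to replace it by $F(q,U)$, where $U$ is uniform in $(0,1]$.

**The algorithm.** Take a complete binary tree whose leaves are the $m$ coordinates. A *label* of a node $v$ assigns a pair $(z,j)\in\mathbb Z\times\{1,\dots,N\}$ to each leaf below $v$. Thus a label of an internal node is a pair of labels of its children. The second entries $j$ serve only to split large weights into small ones.

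The table consists of an infinite sequence of independent *trials*. A trial has a variable $U_{v,a}$ for every internal node $v$ and label $a$ of $v$, and a variable $V_a$ for every label $a$ of the root. All these variables are independent and uniform in $(0,1]$. CONSTRUCT creates an empty dictionary. Each variable is drawn when it is first needed, and is stored for later calls.

Within a trial, a point $x$ gives each label $a$ of $v$ a weight $p_v(x,a)$. At leaf $i$,

$$p_i(x,(z,j))=\begin{cases}\theta\cos^2\big(\tfrac\pi2(x_i-z)\big)&\text{if }|x_i-z|<1,\\0&\text{otherwise.}\end{cases}\tag{2}$$

At a node $v$ with children $v',v''$, the label $a=(a',a'')$ gets

$$q_v(x,a)=p_{v'}(x,a')\,p_{v''}(x,a''),\qquad p_v(x,a)=F\big(q_v(x,a),U_{v,a}\big).\tag{3}$$

The set of *accepted* labels is $A(x)=\{a: V_a\le p_{\rm root}(x,a)\}$. Figure 1 gives the procedure.

```
For each trial in turn:
    For each leaf, list the labels of positive weight (2);
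    For each internal node v, from the bottom up:
        For each pair of labels listed at the two children of v:
            Compute the weight (3), and list the pair at v if it is positive;
    Compute A(x) from the list at the root;
    If A(x) is not empty:
        Let ((z_1,j_1),...,(z_m,j_m)) be its lexicographically first label;
        Return (z_1,...,z_m).
```
*Figure 1: The procedure ROUND(x).*

**Correctness.** We begin with the effect of pruning on a single label.

**Claim 3.** Let $0\le q,q'\le\theta^2$, and let $U$ be uniform in $(0,1]$. Then

1. $F(q,U)\le\theta$, and $\Pr[F(q,U)>0]\le qe^L/\theta$;
2. $\mathrm E[F(q,U)]=q$;
3. $\mathrm E\Big[\big(\sqrt{F(q,U)}-\sqrt{F(q',U)}\big)^2\Big]\le(1+\frac1h)\big(\sqrt q-\sqrt{q'}\big)^2$.

**Proof.** Parts 1 and 2 are trivial for $q=0$, so let $q>0$. The expression defining $F(q,u)$ is nonzero only for $q/\theta<u<qe^L/\theta$. This interval lies in $(0,1]$, because $qe^L/\theta\le\theta e^L\le1$. On it we have $q/u\le\theta$ and $w^2\le2/L\le1$. This gives part 1. The substitution $\xi=\ln(\theta u/q)$ gives $\mathrm E[F(q,U)]=q\int w^2=q$, which is part 2.

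If $qq'=0$, part 3 follows from part 2. Otherwise let $\tau=\ln(q/q')$. The same substitution gives

$$\mathrm E\Big[\sqrt{F(q,U)F(q',U)}\Big]=\sqrt{qq'}\int w(\xi)w(\xi+\tau)\,d\xi=\sqrt{qq'}\Big(1-\tfrac12\|w(\cdot+\tau)-w\|_{L^2}^2\Big).$$

Since $\|w(\cdot+\tau)-w\|_{L^2}\le|\tau|\,\|w'\|_{L^2}$, the left side of part 3 is at most

$$\big(\sqrt q-\sqrt{q'}\big)^2+\frac{\pi^2}{L^2}\sqrt{qq'}\,\tau^2.$$

Finally,

$$\big(\sqrt q-\sqrt{q'}\big)^2=4\sqrt{qq'}\sinh^2(\tau/4)\ge\sqrt{qq'}\,\tau^2/4,$$

and $4\pi^2/L^2\le1/h$. ■

Fix $x$, $y$ and a trial. Put

$$Z_v=\sum_ap_v(x,a),\qquad H_v=\mathrm E\sum_a\Big(\sqrt{p_v(x,a)}-\sqrt{p_v(y,a)}\Big)^2.$$

**Claim 4.** Let $v$ be a node of height $\ell$, where the leaves have height 0. Then

1. every weight at $v$ is at most $\theta$, and $\mathrm E[Z_v]=1$;
2. the expected length of the list at $v$ is at most $e^L/\theta$;
3. $\mathrm E[Z_v^2]\le(1+\theta)^{2^\ell-1}$;
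4. $H_v\le(1+\frac1h)^\ell\,\frac{\pi^2}4\sum_{i\text{ below }v}(x_i-y_i)^2$.

**Proof.** We use induction on $\ell$. At a leaf, $Z_v=1$ and the list has at most $2N$ labels, each of weight at most $\theta$. For part 4, consider the vector of square roots of the weights (2) as a function of $x_i$. It is continuous, and between consecutive integers it moves along a circle at speed $\pi/2$. Hence it is $(\pi/2)$-Lipschitz.

Now let $v$ have children $v',v''$. The weights at the two children are independent of each other and of the variables $U_{v,a}$. By induction $q_v(x,a)\le\theta^2$, so (3) is well defined and Claim 3 applies. Also $\sum_aq_v(x,a)=Z_{v'}Z_{v''}$, which has expectation 1. Parts 1 and 2 follow from the first two parts of Claim 3.

Given the weights at the children, the terms of $Z_v$ are independent, and term $a$ has variance at most $\theta q_v(x,a)$. Hence

$$\mathrm E[Z_v^2]\le\mathrm E[Z_{v'}^2]\,\mathrm E[Z_{v''}^2]+\theta\le(1+\theta)^{2^\ell-2}+\theta\le(1+\theta)^{2^\ell-1}.$$

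For part 4, let $\alpha'=\mathrm E\sum_a\sqrt{p_{v'}(x,a)p_{v'}(y,a)}$, and define $\alpha''$ in the same way for $v''$. By part 1, applied to both points, $H_{v'}=2-2\alpha'$ and $H_{v''}=2-2\alpha''$. In particular $\alpha',\alpha''\le1$. By independence,

$$\mathrm E\sum_a\Big(\sqrt{q_v(x,a)}-\sqrt{q_v(y,a)}\Big)^2=2-2\alpha'\alpha''\le H_{v'}+H_{v''}.$$

Applying the last part of Claim 3 to every label gives $H_v\le(1+\frac1h)(H_{v'}+H_{v''})$. ■

**Claim 5.** In one trial, $\Pr[A(x)\neq\emptyset]\ge\frac13$ and $\Pr[A(x)\ne A(y)]\le2\sqrt7\,\|x-y\|$.

**Proof.** We omit the subscript of the root. We have $\mathrm E|A(x)|=\mathrm E[Z]=1$, and

$$\mathrm E|A(x)|^2\le\mathrm E[Z]+\mathrm E[Z^2]\le1+e^{\theta m}\le3.$$

The first bound follows by the second moment method.

For the second bound, Claim 4 gives $H\le e\frac{\pi^2}4\|x-y\|^2\le7\|x-y\|^2$. By the union bound and Cauchy–Schwarz,

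$$\Pr[A(x)\ne A(y)]\le\mathrm E\sum_a|p(x,a)-p(y,a)|\le\sqrt H\,\Big(\mathrm E\sum_a\big(\sqrt{p(x,a)}+\sqrt{p(y,a)}\big)^2\Big)^{1/2}\le2\sqrt H.\qquad■$$

By Claim 5, ROUND($x$) terminates with probability 1. On the remaining null event define $R(x)=\lfloor x\rfloor$. A label of positive weight has $|x_i-z_i|<1$ for every $i$, which proves part 1 of Theorem 2.

For part 2, consider the first trial in which $A(x)\cup A(y)\neq\emptyset$. If $A(x)=A(y)$ in that trial, then $R(x)=R(y)$. The trials are independent and identically distributed, so

$$\Pr[R(x)\ne R(y)]\le\frac{\Pr[A(x)\ne A(y)]}{\Pr[A(x)\cup A(y)\ne\emptyset]}\le6\sqrt7\,\|x-y\|\le16\|x-y\|.$$

**Analysis.** Let $K=e^L/\theta=m^{1+o(1)}$. The lists of two siblings are independent, so an internal node examines at most $K^2$ pairs in expectation. At height $\ell$, a pair costs $O(2^\ell)$ time. A trial therefore costs $O(K^2mh)=m^{3+o(1)}$ expected time.

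Trial $i$ is reached with probability at most $(2/3)^{i-1}$, and this event depends only on earlier trials. Summing over $i$ proves part 3, and completes the proof of Theorem 2. ■

## 4 Agglomerative Clustering

Given $P$, $\Delta>0$ and $c\ge2$, we want the components of a graph that contains all pairs at distance at most $\Delta$ and no pair at distance more than $c\Delta$. It suffices to find a *witness forest*. This is a forest on $P$ whose edges have length at most $c\Delta$, and which connects every pair at distance at most $\Delta$. We follow the usual locality-sensitive hashing scheme [16], with rounding tables as hash functions.

**The algorithm.** Compute the points $\bar x\in\mathbb R^k$ of Lemma 1, and put

$$m=\min\big\{\lfloor(c/208)^2\rfloor,\ \lceil\log n\rceil\big\}.$$

If $m<6$, compare all pairs and output a spanning forest of the pairs with $\|\bar x-\bar y\|\le\Delta$. By (1), this is a witness forest. Otherwise put $s=\lceil6\log n/m\rceil$ and $T=\lceil4\cdot2^s\ln n\rceil$, and run Figure 2.

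```
Initialize an empty forest and a union/find structure on P;
Repeat T times:
    For j = 1,...,s:
        R_j <- CONSTRUCT(m);
        G_j <- an m × k matrix of independent centered Gaussians
               with standard deviation 1/(32 Δ √m);
    Give each x in P the key (R_1(G_1 x̄),...,R_s(G_s x̄));
    For each x in P:
        Let y be the first point with the same key as x;
        If FIND(x) ≠ FIND(y), add the edge {x,y} and UNION(x,y).
```
*Figure 2: Computing a witness forest.*

**Correctness.**

**Claim 6.** Assume (1). In one round, two points at distance at most $\Delta$ get the same key with probability at least $2^{-s}$. Two points at distance more than $c\Delta$ get the same key with probability at most $n^{-6}$.

**Proof.** Let $v=\bar x-\bar y$. In the first case $\mathrm E\|G_jv\|\le1/32$. By Theorem 2, the $j$th parts of the keys differ with probability at most $1/2$, independently for each $j$.

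In the second case $\|v\|>104\sqrt m\,\Delta$. The $sm$ coordinates of $G_1v,\dots,G_sv$ are then independent Gaussians with standard deviation more than $3.25$. Equal keys require each of them to lie in $(-2,2)$. For one coordinate this has probability at most $4/(3.25\sqrt{2\pi})<1/2$, and $2^{-sm}\le n^{-6}$. ■

Since $m\ge6$, we have $T=O(n\log n)$. The output therefore fails to be a witness forest with probability at most $n^{-2}+n^2(n^{-4}+Tn^{-6})=O(n^{-2})$.

**Analysis.** If $m<6$, then $c$ or $n$ is bounded by an absolute constant, so the $\tilde O(n^2)$ time spent is $\tilde O(n^{1+O(1/c^2)})$. Otherwise, since $k,m,s=O(\log n)$, a round takes $\tilde O(n)$ time. Moreover $2^s\le2n^{6/m}=O(n^{O(1/c^2)})$. We have proved the following.

**Theorem 7.** For every $c\ge2$, possibly depending on $n$, a $c$-approximate agglomerative clustering and a witness forest can be computed with probability $1-O(n^{-2})$ in time $\tilde O(nd+n^{1+O(1/c^2)})$. All hidden constants are absolute.

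## 5 Sparse Partitions

A *sparse partition* of $P$ with parameter $r>0$, diameter $D$ and $\chi$ classes is a family of subsets of $P$, called clusters, with three properties.

1. Every cluster has Euclidean diameter at most $D$.
2. For each $x\in P$, some cluster contains $P\cap B(x,r)$.
3. The clusters are divided into $\chi$ classes, and points in different clusters of one class are more than $r$ apart.

The definition in [8] is the case $D=O(r\log n)$, $\chi=O(\log n)$.

Theorem 2 keeps a given pair of points together, whereas property 2 concerns a whole neighborhood. To pass from one to the other, we round many noisy copies of each point. The resulting distribution on lattice points varies in a controlled way for every pair of neighbors at once.

**Notation.** Fix $1\le t\le\log n$. Put

$$s=\max\{1,\lfloor\log n/(54t)\rfloor\},\qquad\lambda=2^{-s}.$$

Compute the points $\bar x\in\mathbb R^k$ of Lemma 1, and append fewer than $s$ zero coordinates so that $k=sm$ for an integer $m$. Since $s\ge\log n/(108t)$, we have

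$$m=O(t),\qquad\lambda\le\tfrac12,\qquad\lambda^{-54}=O(n^{1/t}).\tag{4}$$

Let

$$\sigma=\frac1{64\sqrt m},\qquad\eta=\sigma\sqrt{s\ln2},\qquad\tilde x=\frac\eta r\,\bar x.$$

Call $x,y\in P$ *neighbors* if $\|x-y\|\le r$. Every point is its own neighbor. Under (1), neighbors satisfy $\|\tilde x-\tilde y\|\le\eta\le\sqrt k$.

**The algorithm.** There are $T=\lceil12\lambda^{-28}\ln n\rceil$ independent phases, each producing one class. A phase splits the $k$ coordinates into $s$ blocks of size $m$, and gives each block its own rounding table. Together the tables define a map $R:\mathbb R^k\to\mathbb Z^k$. For this fixed $R$, define

$$\mu_x(z)=\Pr_g[R(\tilde x+\sigma g)=z],$$

where $g$ is a standard Gaussian vector in $\mathbb R^k$.

The algorithm estimates $\mu_x$ by the empirical distribution $\hat\mu_x$ of $M=\lceil12\lambda^{-26}\ln n\rceil$ independent samples. A lattice point $z$ is *heavy* for $x$ if $\hat\mu_x(z)\ge\lambda^4$. It is *visible* to $x$ if $\hat\mu_x(z)\ge\lambda^{12}$. Figure 3 gives the algorithm. Marks are drawn when first needed and are kept in a dictionary.

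```
Repeat T times:
    Construct s independent rounding tables of dimension m, defining R;
    Mark each z in Z^k independently with probability λ^27 / 2;
    For each x in P:
        Compute R(x̃ + σg) for M independent Gaussian vectors g;
        If exactly one marked point z is visible to x,
           and z is heavy for x, and ||x̃ - z|| ≤ 2√k:
               Add x to the cluster S_z;
    Output the nonempty clusters S_z as one class.
```
*Figure 3: Computing a sparse partition.*

**Correctness.** Fix a projection satisfying (1).

**Claim 8.** If $x$ and $y$ are neighbors, then $\mu_y(z)\ge\lambda\,\mu_x(z)^2$ for every $z$.

**Proof.** Let $f_x,f_y$ be the densities of $\tilde x+\sigma g$ and $\tilde y+\sigma g$, and let $\Omega=R^{-1}(z)$. By Cauchy–Schwarz,

$$\mu_x(z)^2=\Big(\int_\Omega f_x\Big)^2\le\int_\Omega f_y\cdot\int_{\mathbb R^k}\frac{f_x^2}{f_y}=\mu_y(z)\,e^{\|\tilde x-\tilde y\|^2/\sigma^2}.$$

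The last factor is at most $e^{\eta^2/\sigma^2}=1/\lambda$. ■

Call a phase *accurate* if $|\hat\mu_x(z)-\mu_x(z)|\le\lambda^{13}$ for all $x\in P$ and $z\in\mathbb Z^k$. Since $\lambda\le1/2$, in an accurate phase the following holds for every $j\le12$:

$$\text{if one of }\mu_x(z),\ \hat\mu_x(z)\text{ is at least }\lambda^j,\text{ then the other is at least }\lambda^{j+1}.\tag{5}$$

**Claim 9.** With probability $1-O(n^{-2})$, all phases are accurate.

**Proof.** The Dvoretzky–Kiefer–Wolfowitz inequality [25] states that an empirical distribution function based on $M$ samples has uniform error more than $\delta$ with probability at most $2e^{-2M\delta^2}$. Enumerate $\mathbb Z^k$ by the integers and take $\delta=\lambda^{13}/2$. The mass of a point is a difference of two values of the distribution function. So a given $x$ violates accuracy in a given phase with probability at most $2n^{-6}$. By (4), the union bound is over $nT=O(n^2\log n)$ events. ■

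**Claim 10.** In an accurate phase, every cluster has diameter at most $615\,mr$, and points in different clusters are more than $r$ apart.

**Proof.** If $x,y\in S_z$, then $\|\tilde x-\tilde y\|\le4\sqrt k$. By (1),

$$\|x-y\|\le\frac{8\sqrt k}{\eta}\,r=\frac{512}{\sqrt{\ln2}}\,mr\le615\,mr.$$

Next let $x\in S_z$ and $y\in S_{z'}$ be neighbors. Since $z$ is heavy for $x$, (5) gives $\mu_x(z)\ge\lambda^5$. Claim 8 gives $\mu_y(z)\ge\lambda^{11}$, so by (5) the point $z$ is visible to $y$. But $z$ is marked, and $z'$ is the only marked point visible to $y$. Thus $z=z'$. ■

For $x\in P$, let $Y_x=\{z:\mu_x(z)\ge\lambda^{27}\}$. Call a phase *good for $x$* if $\mu_x(R(\tilde x))\ge\lambda$, and $R(\tilde x)$ is marked, and no other point of $Y_x$ is marked. This event depends only on the tables and the marks.

**Claim 11.** A phase is good for $x$ with probability at least $\lambda^{28}/4$. If a phase is accurate and good for $x$, then one of its clusters contains all neighbors of $x$.

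**Proof.** Given the $j$th table, let $b_j$ be the probability over $g$ that it rounds the $j$th blocks of $\tilde x$ and $\tilde x+\sigma g$ differently. By Theorem 2,

$$\mathrm E[b_j]\le16\sigma\sqrt m=\tfrac14.$$

So $b_j\le1/2$ with probability at least $1/2$, independently for each $j$. With probability at least $\lambda$ this holds for all $j$, and then

$$\mu_x(R(\tilde x))=\prod_j(1-b_j)\ge\lambda.$$

Fix such tables. The point $R(\tilde x)$ is marked with probability $\lambda^{27}/2$. Since $|Y_x|\le\lambda^{-27}$, the other points of $Y_x$ are all unmarked with probability at least $1/2$, independently of that mark. Multiplying the three probabilities proves the first statement.

For the second statement, let $z=R(\tilde x)$ and let $y$ be a neighbor of $x$. We check the conditions of Figure 3.

- By Claim 8, $\mu_y(z)\ge\lambda^3$. By (5), $z$ is heavy for $y$, and hence visible to $y$.
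- If $z'$ is visible to $y$, then $\mu_y(z')\ge\lambda^{13}$ by (5). Claim 8 gives $\mu_x(z')\ge\lambda^{27}$, that is, $z'\in Y_x$. So $z$ is the only marked point visible to $y$.
- We have $\|\tilde y-z\|\le\eta+\|\tilde x-z\|\le2\sqrt k$.

Therefore $y\in S_z$. ■

The probability that no phase is good for a given $x$ is at most $e^{-T\lambda^{28}/4}\le n^{-3}$. Together with Lemma 1 and Claims 9–11, this shows that with probability $1-O(n^{-2})$ the output is a sparse partition. By (4), its diameter is $O(rt)$ and it has $T=O(n^{1/t}\log n)$ classes.

**Analysis.** The projection takes $O(nd\log n)$ time. The rest of the work is dominated by $TnMs$ calls to ROUND in dimension $m$. By (4), $TM=O(n^{1/t}\log^2n)$. Since $sm=O(\log n)$, we also have $s\,m^{3+o(1)}\le(\log n)^{3+o(1)}$. This proves our main result.

**Theorem 12.** For every set of $n$ points in $\mathbb R^d$, every $r>0$ and every $1\le t\le\log n$, the algorithm of Figure 3 outputs, with high probability, a sparse partition with parameter $r$, Euclidean diameter $O(rt)$ and $O(n^{1/t}\log n)$ classes. Its expected running time is

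$$O(nd\log n)+n^{1+1/t}(\log n)^{5+o(1)}.$$

In particular, diameter $O(r\log n)$ and $O(\log n)$ classes are obtained in time $\tilde O(nd)$.

A standard volume argument shows that the number of classes cannot be much smaller. See [14] for related lower bounds.

**Lemma 13.** For every $t\ge1$ there are arbitrarily large finite Euclidean sets $P$ on which every sparse partition with parameter 1 and diameter $t$ has $|P|^{\Omega(1/(t\log2t))}$ classes.

**Proof.** Let $Q=4t+1$ and $k\ge1$, and write $B_a=B(0,a)\subseteq\mathbb R^k$. Let $P$ be a maximal subset of $B_Q$ whose points are more than $1/4$ apart. Then $P+B_{1/4}$ covers $B_Q$, and comparing volumes gives $(4Q)^k\le|P|\le(8Q+1)^k$.

For a nonempty cluster $S$, the set $S+B_{1/4}$ lies in a ball of radius $Q/4$. The Brunn–Minkowski inequality [15] gives

$$\mathrm{vol}(S+B_{1/2})^{1/k}\ge\mathrm{vol}(S+B_{1/4})^{1/k}+\mathrm{vol}(B_{1/4})^{1/k}\ge(1+1/Q)\,\mathrm{vol}(S+B_{1/4})^{1/k}.$$

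Within one class, the sets $S+B_{1/2}$ are disjoint subsets of $B_{Q+1/2}$. Over all $\chi$ classes, the sets $S+B_{1/4}$ cover $B_Q$. Hence

$$Q^k\le\chi\,(1+1/Q)^{-k}(Q+1/2)^k.$$

This says that $\chi\ge(1+\frac1{2Q+1})^k$, and the lemma follows from $k\ge\log|P|/\log(8Q+1)$. ■

## 6 Approximate spanning trees and related problems

As in [8], an approximate MST is assembled from witness forests at geometrically spaced thresholds.

**Lemma 14.** For every $c\ge6$, a $c$-approximate MST can be computed with high probability in time $\tilde O(nd+n^{1+O(1/c^2)})$. In particular, an $O(\sqrt{\log n/\log\log n})$-approximation takes time $\tilde O(nd)$.

**Proof.** Let $D$ be the largest distance from a fixed point of $P$ to the others. The diameter of $P$ is at most $2D$, and the length $W$ of an MST is at least $D$.

Apply Theorem 7 with factor $c/3$ at the thresholds $\Delta_i=2^iD/n$, for $0\le i\le\lceil\log2n\rceil$. With high probability all the runs succeed. The union of the forests is then connected and has $O(n\log n)$ edges. Compute their true lengths, and output an MST of the union.

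Let $e_1\le\dots\le e_{n-1}$ be the edge lengths of an optimal tree. Given $j$, let $i$ be the least index with $\Delta_i\ge e_j$. Then $\Delta_i\le2e_j+D/n$. The $i$th forest connects the endpoints of each of the $j$ shortest optimal edges, so it has at least $j$ edges. Each of them has length at most $c\Delta_i/3$. By Kruskal's rule, the $j$th shortest edge of the output satisfies the same bound. Summing over $j$, the output has length at most $\frac c3(2W+D)\le cW$. ■

A *separating decomposition* of quality $\alpha$ and diameter $\Delta$ is a random partition of $P$ into sets of diameter at most $\Delta$ that separates each pair $x,y$ with probability at most $\alpha\|x-y\|/\Delta$.

**Lemma 15.** For every $\Delta>0$, a separating decomposition of quality $O(\sqrt{\log n})$ can be sampled in expected time $O(nd\log n)+n(\log n)^{3+o(1)}$.

**Proof.** Project as in Lemma 1, construct a rounding table of dimension $k$, and group the points by the value of $R(8\sqrt k\,\bar x/\Delta)$. Check that every point is within distance $\Delta/2$ of the first point of its group. If the check fails, start again. The output therefore always has diameter at most $\Delta$.

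Points of one group satisfy $\|\bar x-\bar y\|\le\Delta/4$, so the check passes whenever (1) holds. Since $\mathrm E\|\bar x-\bar y\|\le\|x-y\|$, Theorem 2 shows that one attempt separates $x$ and $y$ with probability at most $128\sqrt k\,\|x-y\|/\Delta$. The check passes with probability at least $1/2$. So conditioning on it at most doubles this probability, and the expected number of attempts is at most 2. ■
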